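# How precisely must the limit order book be matched to trades? The minimax rate for volatility when the information is unordered within blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study volatility estimation when the market microstructure noise is explained by a limit order book variable that is observed only as an unordered list on each block of $k$ trades. The $n$ trades are regularly spaced, and the efficient price is continuous with semimartingale volatility. Up to a small residual, the noise is an unknown multiple of an exogenous i.i.d. variable with a given smooth, compactly supported density. We show that the minimax rate for integrated volatility is exactly $n^{-1/2}$ for $k\le n^{1/2}$, $k/n$ for $n^{1/2}\le k\le n^{3/4}$, and $n^{-1/4}$ beyond. Residual noise of variance of order $n^{-3/2}\log n$ is detectable when $k=O(n^{1/2})$, whereas variance of order $n^{-3/2}$ is undetectable once $k/n^{1/2}\to\infty$.

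## 1 Introduction

With $n$ observations of the efficient price, integrated volatility can be estimated with error $n^{-1/2}$. Under Gaussian market microstructure noise (MMN), the best possible error is $n^{-1/4}$ (Gloter and Jacod, 2001). Li, Xie and Zheng (2016), Chaker (2017) and Clinet and Potiron (2019) recover the faster rate by explaining the MMN with variables $Q_i$ from the limit order book (LOB):

$$\underbrace{Z_i}_{\text{observed price}}=\underbrace{X_{t_i}}_{\text{efficient price}}+\underbrace{\phi(Q_i,\theta_0)}_{\text{explicative part}}+\underbrace{\epsilon_i}_{\text{residual noise}}.$$

Clinet and Potiron (2019) also estimate a small residual variance with error $n^{-3/2}$ and test whether it vanishes, building on Aït-Sahalia and Xiu (2019). Later work covers other functionals of the price (Clinet and Potiron, 2021) and an unknown $\phi$ (Cui, Hu and Wang, 2024).

In these models the econometrician knows which $Q_i$ belongs to which trade. In practice the correspondence is reconstructed from separate trade and quote records, and errors in that step are well documented (Lee and Ready, 1991; Holden and Jacobsen, 2014). How much of the correspondence is needed?

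To answer this, we keep the prices in their order and erase the order of the $Q_i$ within each block of $k$ trades. The case $k=1$ is that of Clinet and Potiron. For a linear $\phi$, and under the assumptions of Section 2, we show that the minimax rate is

$$r_n=\begin{cases}n^{-1/2},& k\le n^{1/2},\\ k/n,& n^{1/2}\le k\le n^{3/4},\\ n^{-1/4},& k\ge n^{3/4}.\end{cases}\tag{1.1}$$

Neither bound loses a logarithmic factor. The fast rate therefore survives if and only if $k=O(n^{1/2})$, and the LOB improves on $n^{-1/4}$ if and only if $k=o(n^{3/4})$.

The obvious approach falls well short of (1.1). Block averages do not depend on the order, but they provide only $n/k$ corrected prices. At $k=n^{1/2}$ they give error $n^{-1/4}$, while the optimal error is still $n^{-1/2}$.

The middle regime has a heuristic explanation. Suppose that $x$ is within $h$ of the efficient price. Then $(Z_i-x)/\theta_0$ is close to its own entry in the list, and to about $kh$ other entries. The true matches stand out after averaging over $kh$ trades, and the price stays within $h$ for about $nh^2$ trades. So the price can be followed when $h\gtrsim k/n$. This gives $h^{-2}$ effective returns and a volatility error of order $h$.

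Unmatched observations are known as broken samples (DeGroot and Goel, 1980; Bai and Hsing, 2005). Recent work treats density estimation from broken batches (Bi, Schmitzer and Stier, 2026), hidden linear dependence (Gong, Wu and Xu, 2026), and regression with correlated errors when the same permutations are repeated across blocks (Burman, Choudhury and Dey, 2026). Closest to our lower bound, Han and Niles-Weed (2024) bound divergences for permutation mixtures whose coordinates are independent given the permutation. Here the coordinates share a Brownian path, and that dependence determines the rate. We are not aware of an earlier rate for volatility with unordered information.

Section 2 describes the model. Section 3 gives the lower bound and an estimator attaining it. Section 4 deals with testing, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

The horizon is $1$ and $t_i=i/n$. We write $X_i$ for $X_{t_i}$ when $i$ is a trade index. The observed prices are

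$$Z_i=X_i+\theta_0Q_i+\epsilon_i,\qquad i=1,\dots,n.$$

This has the form of the signed spread model of Clinet and Potiron (2019), with $Q_i$ the signed half-spread. We fix $C_0\ge2$ and assume that the unknown $\theta_0$ lies in $[1/C_0,C_0]$.

**The efficient price.** Relative to a filtration $(\mathcal F_t)$,

$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad d\sigma_t^2=\tilde\mu_t\,dt+d\tilde M_t .$$

Here $|\mu|,|\tilde\mu|,\sigma^2\le C_0$, and $\tilde M$ is a martingale with $d\langle\tilde M\rangle_t\le C_0\,dt$. Leverage and volatility jumps are allowed. The target is $IV=\int_0^1\sigma_t^2dt$.

**The information.** The $Q_i$ are i.i.d., centered and independent of $\mathcal F_1$. Their density $f$ is fixed, $C^\infty$ and compactly supported. Let $k$ divide $n$, and put $I_b=\{(b-1)k+1,\dots,bk\}$. The data are $Z_1,\dots,Z_n$ and, for each $b$, the unordered list of the $Q_i$, $i\in I_b$.

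**The residual noise.** The $\epsilon_i$ are i.i.d., centered and independent of everything else. Their variance $a_0^2$ is unknown, with $0\le a_0\le C_0r_n$ and $\|\epsilon_i\|_8\le C_0a_0$. This covers both no residual noise and variance of order $1/n$.

We call $\mathcal P$ the resulting class of models. Procedures may be tuned using $f$ and $C_0$.

**Remark 1.** The density assumption cannot simply be dropped. If $Q_i=\pm1$ and $a_0=0$, the changes in $Q_i$ can be read from the returns with probability tending to one.

## 3 Volatility estimation

### 3.1 Lower bound

Let $\mathbb P_{v,u}$ be the law of the data when $\theta_0=1$, $X=\sqrt v\,W$ and $\epsilon_i\sim\mathcal N(0,u)$.

**Theorem 3.1** (Lower bound). *There is a constant $K$, depending only on $f$, such that for $n$ large, all $k$, all $v,v'\in[1,2]$ and all $u,u'\in[0,r_n^2]$,*

$$\|\mathbb P_{v,u}-\mathbb P_{v',u'}\|_{TV}\le\frac K{r_n}\left(|v-v'|+\frac{|u-u'|}{n^{-1}+u\wedge u'}\right).\tag{3.1}$$

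*In particular, for some $c_0>0$ depending only on $f$, every estimator $\hat v$ satisfies*

$$\sup_{v\in[1,2]}\mathbb P_{v,0}\big(|\hat v-v|\ge c_0r_n\big)\ge1/4 .$$

The bound thus holds with constant volatility, a known parameter and no residual noise. The proof uses only that $f$ has compact support and finite Fisher information. The latter holds here because $(f')^2\le2\|f''\|_\infty f$.

### 3.2 An estimator attaining the bound

If $k>n^{3/4}$, we ignore the LOB and use pre-averaging (Jacod et al., 2009), in the form given in Section 6.6. Suppose now that $k\le n^{3/4}$. If $k<\sqrt n$, merge consecutive blocks to a common size in $[\sqrt n,2\sqrt n]$, still called $k$, and discard the remainder. Put $\delta=k/n\in[r_n,2r_n]$ and $B=\lfloor1/\delta\rfloor$.

Fix a smooth function $g$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has zero moments of orders $0,\dots,22$. One obtains it by correcting a cutoff function with bumps in $(1,2)$. Fix also smooth functions $\chi_1,\chi_2,\chi_3\ge0$ with disjoint compact supports such that

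$$\mathbb E\chi_w(Q)=1\quad(w=1,2,3),\qquad \mathbb E[Q\chi_2(Q)]=\mathbb E[Q\chi_3(Q)].\tag{3.2}$$

For the second condition, let $\chi_3$ have one bump on each side of $\chi_2$. We use two tuning constants: first $K_1$, then $H$, each large enough in terms of $f$ and $C_0$. Set

$$h=H\delta,\qquad \ell=\lceil H^{3/2}n\delta^2\rceil,\qquad F_j(y)=y^jg\big(y/(4h)\big).$$

For a trial value $\theta>0$ and $i\in I_b$, define

$$T_i^w(F,x)=\sum_{l\in I_b}\chi_w(Q_l)\,F(Z_i/\theta-x-Q_l).$$

This is computable from the unordered list. We call the term $l=i$ the *true match* and the others *false matches*.

Cut the second half of each block $b\ge2$ into as many *cells* $\{p+1,\dots,p+2\ell\}$ as fit.

**The estimated price.** Let $h_m=4^mh$ and $\ell_m=8^m\ell$, and let $S$ be the largest $m$ with $\ell_m\le k/2$. For each cell, start from $x_b^0=\bar Z_{b-1}/\theta-\bar Q_{b-1}$, where bars denote block averages. For $m=S,\dots,0$, move to the smallest $x\in h_m\mathbb Z$ within $5h_{m+1}$ of the current value such that

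$$A_m(x):=\frac1{\ell_m}\sum_{p-\ell_m<j\le p}T_j^1\big(g(\cdot/h_m),x\big)>\frac12 .$$

If there is no such $x$, do not move. Call the final value $x_p$. It estimates $X_p/\theta$ without using later prices.

**The block statistics.** On each cell take $\omega_{p+j}$ proportional to $j\wedge(2\ell-j)$. Put $\omega_i=0$ outside the cells, and normalize so that $\sum_{i\in I_b}\omega_i=1$. With $\zeta$ standard normal, let

$$P_sF(y)=\mathbb E\big[F(y+\sqrt{s/n}\,\zeta)\mathbf 1_{\{|\zeta|\le\log n\}}\big].$$

Given a current variance estimate $s_b$, and with $p$ the start of the cell containing $i$, define

$$G_b=n\sum_{i\in I_b}\omega_i\big\{T^2_{i+1}(F_2,x_p)-T_i^2(P_{s_b}F_2,x_p)\big\},\qquad V_b=\frac12\sum_{i\in I_b}\omega_iT^2_{i+1}(F_2'',x_p).$$

We truncate $V_b$ to $[-K_1,K_1]$.

By Itô's formula, $G_b$ estimates a weighted average of $\sigma^2/\theta^2-s_b$, and $V_b$ estimates the total weight. That weight is not one, because $x_p$ sometimes misses the price. We carry the missing weight over to the next block, an idea borrowed from error feedback in sigma-delta quantization. Starting from $s_2=0$ and $\lambda_2=1$, let

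$$s_{b+1}=0\vee(s_b+G_b)\wedge K_1,\qquad \lambda_{b+1}=1+(1-V_b)\lambda_b,$$

$$\widehat{IV}(\theta)=\theta^2\delta\sum_{b=2}^B\lambda_b\,(G_b+V_bs_b).$$

Finally, define $\tilde\theta\ge0$ by

$$\tilde\theta^2=\frac{\sum_b\sum_{i\in I_b}(Z_i-\bar Z_b)^2}{\sum_b\sum_{i\in I_b}(Q_i-\bar Q_b)^2}.$$

The estimator $\widehat{IV}$ is $\widehat{IV}(\theta)$ at the positive multiple of $\delta$ nearest to $\tilde\theta$.

**Theorem 3.2** (Upper bound). *Under the assumptions of Section 2,*

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_k\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\widehat{IV}-IV|>Ar_n\big)=0 .$$

*Hence $r_n$ is the minimax rate over $\mathcal P$.*

## 4 Testing for residual noise

Let $k\le n^{3/4}$, $L=\sqrt{\log n}$ and $\Psi_j(y)=y^jg(y/(Lh))$. For a cell starting at $p$, let $\bar T^2(F)$ be the average of $T_i^2(F,x_p)$ over its first $\ell$ trades. Let $\bar T^3(F)$ be the average of $T_i^3(F,x_p)$ over its last $\ell$ trades. Define $U(\theta)$ as the average over all cells of

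$$\bar T^2(F_2)\,\bar T^3(\Psi_0)-\bar T^2(F_1)\,\bar T^3(\Psi_1).\tag{4.1}$$

This measures mean reversion of the corrected price. Put $\Delta^2=\delta^3L^{3/2}$. We reject $\mathcal H_0:\{a_0=0\}$ if $U(\theta)>\delta^3\log n$ for every positive $\theta\in\Delta\mathbb Z$ with $|\theta-\tilde\theta|\le K_1\delta$.

**Theorem 4.1** (Detection of residual noise). *There is a constant $K$, depending only on $f$ and $C_0$, with the following properties.*

*(i) For $n$ large, all $k$, $v\in[1,2]$ and $u\le r_n^2$, the power of any test under $\mathbb P_{v,u}$ exceeds its size under $\mathbb P_{v,0}$ by at most $Knu/r_n$.*

*(ii) If $k\le n^{3/4}$, the size of the above test tends to $0$, and its power against $a_0^2\ge Kr_n^3\log n$ tends to $1$, both uniformly over $\mathcal P$.*

For $k=O(\sqrt n)$, the detection boundary is thus $n^{-3/2}$ up to a logarithm. If $k/\sqrt n\to\infty$, no test has nontrivial power at that order, and by (3.1) no estimator of $a_0^2$ has uniform error $n^{-3/2}$. The alternative $a_0^2\asymp1/n$ of Clinet and Potiron is still detected when $k=o(n^{2/3}(\log n)^{-1/3})$.

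**Remark 2.** When $k$ is polynomially larger than $\sqrt n$, the two bounds in Theorem 4.1 do not match. We do not determine the detection boundary in that range.

## 5 Conclusion

In the model studied here, the $n^{-1/2}$ rate does not require the LOB to be matched trade by trade. It requires that each value be located within $O(\sqrt n)$ trades, and no method can relax this. Beyond that point the optimal error grows linearly with the block size, until it reaches $n^{-1/4}$. Our upper bounds do not cover price jumps, irregular observation times or dependent information.

# APPENDIX

## 6 Proofs

Throughout, $n$ is large. The constant $K$ may change from line to line. It depends on $f$, $C_0$, $K_1$ and the fixed functions, but not on $H$. We write $K_H$ when dependence on $H$ is allowed. Differential entropy is denoted by $\operatorname{Ent}$.

### 6.1 Estimates for the Fisher information

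The first lemma reduces the lower bound to an entropy calculation. It uses the score projection argument of Stam (1959) and Blachman (1965).

We also use two standard facts from those papers. Let $I(s)$ be the trace of the location Fisher information of $N+\mathcal N(0,s\,\mathrm{Id})$, with independent summands. Then $I$ is nonincreasing, and the entropy has derivative $I(s)/2$ in $s$ (de Bruijn's identity).

**Lemma 6.1.** *Let $N$ be a random vector taking finitely many values, and let $\mathcal E(C)$ be the entropy of $N+\mathcal N(0,C)$. If $C$ is positive definite and $0\le\Gamma\le C$, then the Fisher information of $t\mapsto N+\mathcal N(0,C+t\Gamma)$ at $t=0$ is at most $4\{\mathcal E(C/2)-\mathcal E(C/4)\}$.*

*Proof.* By a linear change of variables, take $C=\mathrm{Id}$. Write $Y=N+\xi_1+\xi_2$, with $\xi_1,\xi_2$ independent $\mathcal N(0,\mathrm{Id}/2)$. Let $q$ be the density of $N+\xi_1$ and $\varphi$ that of $\xi_2$. The $t$-derivative of the density is $\frac12\sum_{ij}\Gamma_{ij}\,\partial_iq*\partial_j\varphi$. The score is therefore

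$$-\mathbb E\big[\nabla\log q(N+\xi_1)^T\,\Gamma\,\xi_2\ \big|\ Y\big].$$

By Jensen's inequality and independence, its second moment is at most $I(1/2)/2$. Moreover, $\mathcal E(C/2)-\mathcal E(C/4)=\frac12\int_{1/4}^{1/2}I(s)ds\ge I(1/2)/8$. ∎

### 6.2 Estimates for the entropy of an unordered block

Let $0<\delta\le1$. Consider an interval of integers in which at most $1+1/\delta$ points, including both endpoints, are called *anchors*. Assume that there are $d\ge n\delta/4$ other points.

For each non-anchor $i$, let $\beta_i$ be $\sqrt{v/4}\,W_{i/n}$ minus its linear interpolation between the neighboring anchors, where $v\in[1,2]$. Let $Q$ be the vector of the corresponding $Q_i$, and $M$ its unordered list.

**Lemma 6.2.** $\operatorname{Ent}(Q+\beta\mid M)\ge d\operatorname{Ent}(f)-K/\delta$.

*Proof.* We expand over the cycles of a random permutation, as is customary for broken samples (see Bai and Hsing, 2005). The main task is to control the dependence between cycles.

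**Step 1: reduction to a determinant.** Let $\varphi$ be the density of $\beta$, let $\pi$ be a uniform permutation, and let $\mathcal I$ be a bounded interval containing the support of $f$. Given $M$, the density of $Q+\beta$ is $z\mapsto\mathbb E_\pi\varphi(z-Q_\pi)$. By Jensen's inequality,

$$d\operatorname{Ent}(f)-\operatorname{Ent}(Q+\beta\mid M)=\mathbb E\log\frac{\mathbb E_\pi\varphi(\beta+Q-Q_\pi)}{\prod_if(Q_i)}\le\log\mathbb E\int_{\mathcal I^d}\varphi(\beta+y-y_\pi)\,dy .$$

Let $C_1,\dots,C_c$ be the cycles of $\pi$, with lengths $j_1\le\dots\le j_c$ and ties broken at random. Put $Y_a=\sum_{i\in C_a}\beta_i$.

On each cycle, change variables to one coordinate of $y$ and the $j_a-1$ successive differences. The Jacobian is one. Integrating the differences over the whole space gives the Gaussian density of $(Y_1,\dots,Y_c)$ at some point. Let $D_a$ be the distance in $L^2$ from $Y_a$ to the span of $Y_1,\dots,Y_{a-1}$, for fixed $\pi$. That density is at most $\prod_aD_a^{-1}$. So it suffices to show

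$$\mathbb E_\pi\prod_{a=1}^c\frac{|\mathcal I|}{D_a}\le e^{K/\delta}.\tag{6.1}$$

**Step 2: the bridge values remain spread out after projection.** Let $E$ be a set of indices at distance at least $m$ from each other and from the anchors. Then

$$\Big\|\sum_{i\in E}y_i\beta_i\Big\|_2^2\ge\frac m{16n}\sum_{i\in E}y_i^2.\tag{6.2}$$

Indeed, the sum is $\sqrt{v/4}\int\psi\,dW$ for a step function $\psi$ that jumps by $-y_i$ at $i/n$. The two steps adjacent to this jump have lengths at least $m/n$, and their squared heights sum to at least $y_i^2/2$. Each step is counted at most twice, which gives (6.2). Taking $m=1$ shows that

$$D_a^2\ge j_a/(16n).\tag{6.3}$$

Let $\Pi$ be the projection onto the orthogonal complement of a subspace of dimension at most $c$. We claim that any ball of radius $R>0$ contains $\Pi\beta_i$ for at most $K(1+nR^2)(c+1/\delta)$ indices $i$.

Take $m=\lceil32nR^2\rceil$. Among the indices concerned, discard the at most $2m(1+1/\delta)$ that are closer than $m$ to an anchor. From the rest, extract an $m$-separated set $E$ containing at least a fraction $1/m$ of them. Project out the center of the ball as well. The resulting vectors have norm at most $R$, so their Gram matrix has trace at most $|E|R^2$.

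This Gram matrix differs from that of $(\beta_i)_{i\in E}$ by a matrix of rank at most $c+1$. By (6.2), at least $|E|-c-1$ of its eigenvalues are at least $2R^2$. Hence $|E|\le2(c+1)$, and the claim follows.

Consequently, if $i$ is uniform on a set of at least $d/2$ indices,

$$\sup_z\ \mathbb P\big(\|\Pi\beta_i-z\|_2\le R\big)\le\frac{n^{-1}+R^2}{4\rho^2},\qquad\text{where }\rho^2=\frac{\delta}{K(c+1/\delta)}.\tag{6.4}$$

**Step 3: one cycle.** Condition on the lengths and on $C_1,\dots,C_{a-1}$. Then $C_a$ is a uniform subset of size $j=j_a$ of the remaining indices. We show that

$$\mathbb E[\rho/D_a]\le K\kappa(j),\qquad \kappa(j):=j^{-1/4}+\Big(\frac d{cj}\Big)^{1/2}\mathbf 1_{\{j\ge d/(2c)\}}.\tag{6.5}$$

If $\rho^2\le1/n$, this follows from (6.3). If $j_1+\dots+j_a>d/2$, then $j\ge d/(2c)$, and it follows from (6.3) and $n\rho^2\le Kd/c$.

In the remaining case, let $\Pi$ project out $Y_1,\dots,Y_{a-1}$. Apply (6.4) to the last element drawn in $C_a$, and use (6.3) for small radii. This gives

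$$\mathbb P(D_a\le x\rho)\le Kx^2.\tag{6.6}$$

For a second bound, generate $C_a$ by drawing $j$ disjoint pairs and keeping one element of each according to a fair coin. Call a pair $(i,i')$ *wide* if $\|\Pi\beta_i-\Pi\beta_{i'}\|_2>\rho$. In each of the first $\lceil j/2\rceil$ pairs, the second element is drawn from at least $d/2$ indices. By (6.4), each of these pairs is wide with conditional probability at least $1/2$. So the number $q$ of wide pairs is at least $j/8$, except with probability $K/j$.

Condition on everything except the coins of the wide pairs. Then $\Pi Y_a=z+\sum_{s\le q}\pm z_s$, with independent signs and $\|z_s\|_2>\rho/2$. We use the characteristic function method of Esseen (1966). For a standard Gaussian vector $\xi$ in the span of the $\beta_i$, Hölder's inequality gives

$$\mathbb P(D_a\le R)\le2\,\mathbb Ee^{-D_a^2/(2R^2)}\le2\,\mathbb E\prod_s\Big|\cos\frac{\langle\xi,z_s\rangle}R\Big|\le2\max_s\mathbb E\Big|\cos\frac{\zeta\|z_s\|_2}R\Big|^q\le\frac{K(1+R/\rho)}{\sqrt q}.$$

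The last step uses that $|\cos|^q$ has integral at most $K/\sqrt q$ over a period. Together with (6.6),

$$\mathbb E[\rho/D_a]=\int_0^\infty\mathbb P(D_a\le x\rho)\frac{dx}{x^2}\le K\int_0^\infty\min\Big(x^2,\frac{1+x}{\sqrt j},1\Big)\frac{dx}{x^2}\le Kj^{-1/4}.$$

This proves (6.5).

**Step 4: summation.** We have $\sum_j\kappa(j)/j\le K$, uniformly in $c$ and $d$. By Cauchy's formula for the cycle type, for each fixed $c$,

$$\mathbb E_\pi\Big[\mathbf 1_{\{c\text{ cycles}\}}\prod_a\kappa(j_a)\Big]=\frac1{c!}\sum_{i_1+\dots+i_c=d}\ \prod_a\frac{\kappa(i_a)}{i_a}\le\frac{K^c}{c!}.$$

Applying (6.5) to the cycles in turn, we bound the left side of (6.1) by

$$\sum_{c\ge1}\frac{\{K(c+1/\delta)/\delta\}^{c/2}}{c!}\le\sum_{c\le1/\delta}\frac{(K/\delta)^c}{c!}+\sum_{c>1/\delta}2^{-c}\Big(\frac K{c\delta}\Big)^{c/2}\le e^{K/\delta}.$$

Here we used $c!\ge(c/e)^c$ and $(x/c)^c\le e^x$. ∎

### 6.3 Proof of Theorem 3.1

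In this subsection $\delta=r_n$. Time $0$ is an anchor. If $k<\sqrt n$, every trade is an anchor.

Otherwise, cut the blocks into *pieces* of between $n\delta/2$ and $2n\delta$ consecutive trades. Cut each piece into stretches of between $\lceil2n\delta^2\rceil$ and $2\lceil2n\delta^2\rceil$ trades, and make the last trade of each stretch an anchor. There are at most $2/\delta$ pieces. Each of them, with the anchor preceding it, satisfies the assumptions of Lemma 6.2.

In both cases there are at most $K\delta^{-2}$ anchors, and the times between consecutive anchors lie in $[\delta^2,6\delta^2]$.

Let $\mathcal M$ consist of the $Q_i$ at the anchors and, for each piece, the unordered list of the other $Q_i$. The data are a function of $(Z,\mathcal M)$, and the law of $\mathcal M$ does not depend on $(v,u)$. Given $\mathcal M$, the vector $Z$ is a finitely valued vector plus an independent $\mathcal N(0,C)$, where

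$$C=v\Sigma+u\,\mathrm{Id},\qquad \Sigma_{ij}=(i\wedge j)/n.$$

Let $\mathcal E(C)$ now denote the conditional entropy given $\mathcal M$. We compute it in new coordinates. The first group consists of the increments of $Z-Q$ between consecutive anchors, with value $0$ at time $0$. The second consists of the non-anchor $Z_i$ minus the linear interpolation of $Z-Q$ between anchors. Given $\mathcal M$, this map is affine with determinant one.

Let $d'$ be the number of non-anchors, and let $\mathcal E_0$ be the entropy of the anchor increments of $\sqrt{v/4}\,W$. Adding independent noise increases entropy. Brownian bridges are independent of each other and of the anchor values. Hence Lemma 6.2 gives

$$\mathcal E(C/4)\ge\mathcal E(v\Sigma/4)\ge\mathcal E_0+d'\operatorname{Ent}(f)-K\delta^{-2}.$$

Next, bound $\mathcal E(C/2)$ by the sum of the marginal entropies. Since $u\le\delta^2$, each anchor increment has variance at most $K$ times its variance in $\mathcal E_0$. Each other coordinate is $Q_i$ plus an independent Gaussian of variance at most $K\delta^2$. By de Bruijn's identity its entropy is at most $\operatorname{Ent}(f)+K\delta^2$. Therefore

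$$\mathcal E(C/2)\le\mathcal E_0+K\delta^{-2}+d'\operatorname{Ent}(f)+Kn\delta^2 .$$

As $\delta\le n^{-1/4}$, we conclude that $\mathcal E(C/2)-\mathcal E(C/4)\le K\delta^{-2}$.

The tridiagonal matrix $\Sigma^{-1}$ has norm at most $4n$. Thus $\Sigma\le C$ and $(u+\frac1{4n})\mathrm{Id}\le C$. Apply Lemma 6.1 given $\mathcal M$, and average. The Fisher information of $(Z,\mathcal M)$ is at most $K\delta^{-2}$ for $v$, and at most $K\delta^{-2}(u+1/n)^{-2}$ for $u$.

Total variation is bounded by the integral of the square root of the Fisher information along a path. This proves (3.1). For the last assertion, take $v'-v=2c_0r_n$ with $c_0$ so small that the total variation is at most $1/2$. The two error probabilities then sum to at least $1/2$. ∎

### 6.4 Reductions for the upper bounds

We return to the notation of Section 3.2, so that $n^{-1/2}\le\delta\le n^{-1/4}$.

**The parameter.** Let $R_i$ be $X_i+\epsilon_i$ minus its block average. The variable $n^{-1}\sum_{i\in I_b}(X_i-X_{(b-1)k})^2$ has conditional mean at most $K\delta^2$ given the past, and second moment at most $K\delta^4$. Summing over blocks, $n^{-1}\sum R_i^2\le K\delta$ with probability tending to one. By independence, $n^{-1}\sum Q_iR_i=O_{\mathbb P}(\sqrt{\delta/n})=o_{\mathbb P}(\delta)$.

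Expanding $\tilde\theta^2$ gives $|\tilde\theta-\theta_0|\le K_0\delta$ with probability tending to one, where $K_0$ depends only on $f$ and $C_0$. We take $K_1\ge K_0+1$.

On this event the rounded value lies in a deterministic set of bounded size. By a union bound (Le Cam's discretization device), it is enough to study a deterministic $\theta$ with $|\theta-\theta_0|\le2K_1\delta$. Dividing $Z$, $X$ and $\epsilon$ by $\theta$, we may take $\theta=1$ and write

$$Z_i=X_i+Q_i+\eta_i,\qquad \eta_i=\tau Q_i+\epsilon_i,\qquad|\tau|\le K\delta .$$

We take $K_1$ larger than the bound on the rescaled $\sigma^2$.

**Types.** Fix a smooth partition of unity $\alpha_1+\alpha_2+\alpha_3=1$, with $\alpha_w=1$ near the support of $\chi_w$. Using independent randomization, give trade $i$ the type $w$ with probability $\alpha_w(Q_i)$. Put $\bar\alpha_w=\mathbb E\alpha_w(Q)$. Given the types, the $Q_i$ are independent, with smooth densities $f\alpha_w/\bar\alpha_w$.

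We modify the procedure in two ways:

- Multiply $T_i^w$ by the indicator that trade $i$ has type $w$.
- Replace $x_b^0$ by $X_{(b-1)k}$ whenever they differ by more than $\delta^{1/3}$.

With probability tending to one, these modifications change nothing, simultaneously for all such $\theta$. To see this, use eighth moments. With probability tending to one, every $|\eta_i|$ and the oscillation of $X$ on every block are at most $\delta^{1/3}/2$. The second modification is then inactive. Also $h_S\le\delta^{1/3}$, so every $x$ examined is within $K\delta^{1/3}$ of the price. A nonzero term in $T_i^w$ then forces $Q_i$ to be within $K\delta^{1/3}$ of the support of $\chi_w$, so trade $i$ has type $w$.

From now on we work with the modified procedure. Its advantage is that, given the types, $x_p$ does not depend on the values $Q_i$ of types 2 and 3 in its own block.

We write $\mathbb E_b$ for expectation given $\mathcal F_{(b-1)\delta}$ and all variables of earlier blocks. For a cell of block $b$ starting at $p$, let $\mathcal K_p$ be generated by the $Q_i$, $\epsilon_i$ and types for $i\le p$, the unordered list of type 1 values in the block, and the number of trades of each type in the block. Then $x_p$ is $\mathcal K_p\vee\mathcal F_{t_p}$-measurable.

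Stochastic integrals are taken in the filtration $(\mathcal F_t)$ enlarged by all the $Q_i$, $\epsilon_i$ and types. By independence, the dynamics of $X$ and $\sigma^2$ are unchanged.

### 6.5 Estimates for the false matches and the estimated price

**Lemma 6.3.** *Consider at most $k$ independent variables $Q_i$ with density $f\alpha_w/\bar\alpha_w$. Let $h'\le n^{-1/12}$. Let $\Phi_i$ be functions with zero moments of orders $0,\dots,20$ and $|\Phi_i(y)|\le c_i(1+|y|/h')^{-24}$. For any numbers $y_i$, the sum*

$$R=\sum_i\sum_{l\ne i}\chi_w(Q_l)\,\Phi_i\big(y_i+(1+\tau)Q_i-Q_l\big)$$

*satisfies $|\mathbb ER|\le Kn^{-1}\sum_ic_i$ and $\mathbb ER^2\le Kkh'\sum_ic_i^2$.*

*Proof.* The $(i,l)$ term is bounded by $Kc_i$ and has second moment at most $Kh'c_i^2$. Integrating it over either variable gives at most $K(h')^{22}c_i$ in absolute value. This follows from a Taylor expansion of the smooth weight and the vanishing moments. Since $k(h')^{22}\le1/n$, the first bound follows.

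In $\mathbb ER^2$, products with the same unordered pair $\{i,l\}$ contribute at most $Kh'\sum_{i,l}(c_i^2+c_ic_l)\le Kkh'\sum c_i^2$. In every other product, some variable occurs in only one factor. These products contribute at most $Kk^3(h')^{22}\sum c_i^2$, and $k^2(h')^{21}\le1$. ∎

**Lemma 6.4.** *For every time $t$ in the cell starting at $p$, $\mathbb P_b(|X_t-x_p|>3h)\le KH^{-1/2}$.*

*Proof.* Let $x$ be any function of the path of $X$. For the false matches in $A_m(x)$, apply Lemma 6.3 given $X$, $\epsilon$ and the types. For the true matches, use that $g$ is Lipschitz and $\mathbb E\chi_1(Q)=1$. This gives

$$\mathbb E_b\Big|A_m(x)-g\Big(\frac{X_p-x}{h_m}\Big)\Big|^2\le K\Big(\frac{kh_m}{\ell_m}+\frac{\ell_m}{nh_m^2}+\frac{\delta^2}{h_m^2}+\frac1{\ell_m}\Big)\le K2^{-m}H^{-1/2}.$$

At most $73$ points of $h_m\mathbb Z$ lie within $9h_{m+1}$ of $X_p$. Except with probability $KH^{-1/2}$, the difference above is smaller than $1/2$ at all these points, for all $m$.

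On that event, suppose the current value before stage $m$ is within $4h_{m+1}$ of $X_p$. The grid point nearest to $X_p$ is examined and passes the threshold. Every examined point that passes is within $2h_m$ of $X_p$. So the induction continues, and $|x_p-X_p|\le2h$.

Since $4h_{S+1}\ge\frac32\delta^{1/3}$, the initial condition fails with probability at most $K\delta^{1/3}$. Finally, $\mathbb P_b(|X_t-X_p|>h)\le K\ell/(nh^2)\le KH^{-1/2}$. ∎

### 6.6 Proof of Theorem 3.2

Write $\int_b$ for the integral over $((b-1)\delta,b\delta]$, and $e_b=\sigma^2_{(b-1)\delta}-s_b$.

**Step 1: expansion on one block.** We construct an adapted process $w_t$, with $|w_t|\le K_1$ and block averages $\bar w_b=\delta^{-1}\int_bw_tdt$, such that

$$G_b=\delta^{-1}\!\int_bw_t(\sigma_t^2-s_b)\,dt+\xi_b,\qquad|\mathbb E_b\xi_b|+\mathbb E_b\xi_b^2\le K_H\delta,\tag{6.7}$$

$$\mathbb E_b(V_b-\bar w_b)^2\le K_H\delta+KH^{-4}e_b^2,\tag{6.8}$$

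$$\mathbb E_b(1-\bar w_b)^2+\mathbb E_b(1-V_b)^2\le KH^{-1/2}.\tag{6.9}$$

We have $\omega_i\le K/k$ and $|\omega_i-\omega_{i-1}|\le K/(k\ell)$. By Taylor's formula, $|F_2-P_sF_2|(y)\le Kn^{-1}(1+|y|/h)^{-24}$. The function attached to trade $i$ is $n(\omega_{i-1}F_2-\omega_iP_{s_b}F_2)$ in $G_b$, and $\omega_{i-1}F_2''/2$ in $V_b$. Both satisfy Lemma 6.3 with $h'=h$ and $c_i=K_H/k$. Condition on the earlier blocks and on everything in block $b$ except its type 2 values. It follows that the false matches have mean $O(\delta)$ and second moment at most $K_H\delta$.

The true matches of one cell contribute at most $K_H\ell/k\le K_H\delta$. Center each cell's contribution given $\mathcal K_p\vee\mathcal F_1$. The centered terms are martingale differences, so their sum has mean zero and second moment at most $K_H\delta$.

To compute the conditional means, put $\bar F(y)=\mathbb E[\chi_2(Q_1)F_2(y+\eta_1)]$. Let $\bar\alpha_2\gamma_p$ be the proportion of type 2 among the trades of the block after $p$. Then $\gamma_p\le1/\bar\alpha_2$ and $\mathbb E_b(\gamma_p-1)^2\le K/\ell$. By exchangeability, the conditional means in $G_b$ and $V_b$ sum respectively to

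$$n\sum_i\gamma_p\omega_i\{\bar F(X_{i+1}-x_p)-P_{s_b}\bar F(X_i-x_p)\}\quad\text{and}\quad\frac12\sum_i\gamma_p\omega_i\bar F''(X_{i+1}-x_p).$$

Removing the truncation in $P_{s_b}$ costs $o(1/n)$. For $t\in[t_i,t_{i+1}]$, let

$$\Lambda_t(y)=\mathbb E_\zeta\bar F\big(y-x_p+\sqrt{s_b(t_{i+1}-t)}\,\zeta\big),\qquad w_t=\tfrac12k\,\omega_i\gamma_p\,\Lambda_t''(X_t),$$

and put $w_t=0$ outside the cells. We have $|\Lambda_t^{(j)}|\le Kh^{2-j}$ for $j\le4$. The resulting bound on $|w_t|$ depends only on the fixed functions and $f$, so we can choose $K_1$ larger than it. By Itô's formula,

$$\bar F(X_{i+1}-x_p)-\Lambda_{t_i}(X_i)=\int_{t_i}^{t_{i+1}}\Lambda_t'(X_t)\,dX_t+\frac12\int_{t_i}^{t_{i+1}}(\sigma_t^2-s_b)\Lambda_t''(X_t)\,dt .$$

After weighting and summing, the $dX$ integrals have drift at most $Kh$ and martingale variance at most $Kh^2/\delta$. This proves (6.7).

Now apply the same formula to $\Lambda''$ between $t$ and $t_{i+1}$, and average over $t\in[t_i,t_{i+1}]$. The conditional mean in $V_b$ differs from $\bar w_b$ by three terms:

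- a martingale term of variance at most $K/(knh^2)\le K\delta$;
- a drift term of size at most $K/(nh)\le K\delta$;
- a term bounded by $K(nh^2)^{-1}\delta^{-1}\int_b|\sigma_t^2-s_b|dt$.

Since $nh^2\ge H^2$, this proves (6.8). Truncating $V_b$ only brings it closer to $\bar w_b$.

If $|X_t-x_p|\le3h$, then $|\Lambda_t''(X_t)-2|\le KH^{-2}$ by Chebyshev's inequality, because $F_2''=2$ on $[-4h,4h]$. Lemma 6.4 and the bound on $\gamma_p$ give the first part of (6.9). The second follows from (6.8), as $e_b$ is bounded.

**Step 2: stability of the recursions.** By (6.9), $\|\lambda_{b+1}\|_2\le1+KH^{-1/4}\|\lambda_b\|_2$. Thus $\|\lambda_b\|_2\le2$ for $H$ large. Next, $|e_{b+1}|\le|\sigma_{b\delta}^2-s_b-G_b|$, so (6.7) and (6.9) give

$$\mathbb E_be_{b+1}^2\le KH^{-1/2}e_b^2+K_H\delta .$$

Also $1+|\lambda_{b+1}|\le(2+K_1)(1+|\lambda_b|)$. For $H$ large, the sequence $y_b=\mathbb E[(1+|\lambda_b|)e_b^2]$ therefore satisfies $y_{b+1}\le y_b/2+K_H\delta$. Hence

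$$\sum_by_b\le K_H.\tag{6.10}$$

**Step 3: the total error.** Let $\nu$ be the signed measure with density $\lambda_bw_t$ on block $b$, plus a mass $\delta\lambda_b(V_b-\bar w_b)$ at $b\delta$, for $2\le b\le B$. By (6.7),

$$\widehat{IV}(1)=\int\sigma_t^2\,\nu(dt)-\delta\sum_b\lambda_b(V_b-\bar w_b)(\sigma_{b\delta}^2-s_b)+\delta\sum_b\lambda_b\xi_b .$$

The second term has $L^1$ norm at most $K_H\delta$, by the conditional Cauchy–Schwarz inequality, (6.8) and (6.10). So does the third, by (6.7), after separating conditional means from martingale differences.

For the first term, put $D_t=\nu((\delta,t])-(t-\delta)$. This process is adapted and of finite variation. Because $\lambda_bV_b-1=\lambda_b-\lambda_{b+1}$, we have $D_{b\delta}=\delta(1-\lambda_{b+1})$. Hence $\sup_t\|D_t\|_2\le K\delta$. Integration by parts gives

$$\int\sigma_t^2\,\nu(dt)-\int_\delta^{B\delta}\sigma_t^2dt=\sigma_{B\delta}^2D_{B\delta}-\int_\delta^{B\delta}D_{t-}\,d\sigma_t^2,$$

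which has $L^2$ norm at most $K\delta$. The omitted time intervals contribute at most $K\delta$. This proves the theorem for $k\le n^{3/4}$.

**Step 4: the case $k>n^{3/4}$.** This is the usual pre-averaging argument. Let $m=\lfloor\sqrt n\rfloor$, and cut the sample into windows $\{p+1,\dots,p+2m\}$. Put

$$Y_p=\frac1m\sum_{i=1}^m(Z_{p+m+i}-Z_{p+i}),\qquad\hat\varsigma^2=\frac1{2n}\sum_{i=2}^n(Z_i-Z_{i-1})^2,\qquad\widehat{IV}=3\sum_p\Big(Y_p^2-\frac{2\hat\varsigma^2}m\Big).$$

With $\varsigma^2=\operatorname{Var}(\theta_0Q_1+\epsilon_1)$, we have $\hat\varsigma^2=\varsigma^2+O_{\mathbb P}(n^{-1/2})$. The price part of $Y_p$ is $\int\psi\,dX$ for a discrete tent function $\psi$ whose square averages $1/3+O(m^{-2})$ over the window.

On each window, $Y_p^2-2\varsigma^2/m-\int\psi^2\sigma^2dt$ has conditional mean $O(n^{-3/4})$ and second moment $O(1/n)$. The sum over windows is thus $O_{\mathbb P}(n^{-1/4})$. Finally, $\int_0^1(3\psi^2-1)\sigma^2dt=O_{\mathbb P}(n^{-1/2})$ by the integration by parts of Step 3. ∎

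### 6.7 Proof of Theorem 4.1

Part (i) is (3.1) with $v'=v$ and $u'=0$.

For (ii), fix $\theta$ and rescale as in Section 6.4. Put $z=\mathbb E\eta_1^2$, which is of exact order $(\theta-\theta_0)^2+a_0^2$. Let $U_b$ be the average of (4.1) over the cells of block $b$.

**False matches.** Lemma 6.3 gives $\mathbb E_b\bar T^3(\Psi_j)^2\le Kh^{2j}L^3$ for $j=0,1$. The terms of $U_b$ containing a false match fall into two groups.

The first consists of false matches in $\bar T^2$, multiplied by $\bar T^3$. The second consists of true matches in $\bar T^2$, multiplied by false matches in $\bar T^3$. Apply Lemma 6.3 to the type 2 values for the first group and to the type 3 values for the second, holding all else fixed. Each group has mean $O(\delta^3)$ and second moment at most $K_H\delta^5L^3$.

**True matches.** Put $u_i=X_i+\eta_i-x_p$. What remains of (4.1) is the average, over $i$ in the first half of the cell and $j$ in the second, of

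$$\chi_2(Q_i)\chi_3(Q_j)\,F_1(u_i)\,(u_i-u_j)\,\Psi_0(u_j).\tag{6.11}$$

This is bounded by $Kh^2L$. Centering each cell given $\mathcal K_p\vee\mathcal F_{t_p}$ produces martingale differences whose block average has variance at most $K_H\delta^5L^2$.

Consider the conditional mean of (6.11). Replacing $\Psi_0$ by $1$ changes (6.11) by at most $Kh|u_i-u_j|\mathbf 1_{\{|u_i-u_j|>Lh/2\}}$. For $H$ large, this has conditional mean at most $Kz/L+\delta^3$. Here we use second moments for $\eta_i-\eta_j$ and the exponential martingale inequality for $X_i-X_j$.

After the replacement, $X_i-X_j$ contributes only through its drift, which gives at most $Kh\ell/n\le K_H\delta^3$. By (3.2), the contribution of $\eta_i-\eta_j$ is the conditional mean of

$$\gamma_p'\operatorname{Cov}_*\big(F_1(y+\eta),\eta\big)\Big|_{y=X_i-x_p}.$$

The star refers to the probability $\chi_2(Q)\,d\mathbb P$. The factor $\bar\alpha_2\bar\alpha_3\gamma_p'$ is the conditional probability that $i$ and $j$ have types 2 and 3, so $\gamma_p'\le K$ and $\mathbb E_b|\gamma_p'-1|\le K\ell^{-1/2}$.

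The covariance is at most $Kz$ in absolute value, since $F_1$ is Lipschitz. If $|y|\le3h$, it differs from $\operatorname{Var}_*\eta$ by at most $K\mathbb E\eta^4/h^2\le KH^{-2}z$. Also $\operatorname{Var}_*\eta\ge z/K$. For $H$ large, Lemma 6.4 therefore yields

$$z/K-K_H\delta^3\le\mathbb E_bU_b\le Kz+K_H\delta^3,\qquad\operatorname{Var}_bU_b\le K_H(\delta^5L^3+z^2).$$

So $U(\theta)$ is the sum of a term within these bounds and a centered term of variance at most $K_H(\Delta^4+\delta z^2)$.

**Size.** Under $\mathcal H_0$, the grid point nearest to $\theta_0$ is examined with probability tending to one. There $z\le K\Delta^2$, so $U(\theta)=O_{\mathbb P}(\Delta^2)=o_{\mathbb P}(\delta^3\log n)$. The size tends to zero.

**Power.** Suppose that $a_0^2$ exceeds a large multiple of $\delta^3\log n$. By Chebyshev's inequality, $\mathbb P(U(\theta)\le\delta^3\log n)\le K_H(\Delta^4/z^2+\delta)$. There are $O(\delta^{-1/2})$ grid points within $2K_1\delta$ of $\theta_0$. Summing over them bounds the probability of not rejecting by

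$$K_H\big\{(\Delta/a_0)^3+\delta^{1/2}\big\}+o(1)\longrightarrow0.\qquad∎$$
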